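# Limits of Postulates for Ensconcement Revision of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binnewies, Zhuang, Wang, and Stantic introduced ensconcement revision for logic programs and asked for postulates that characterise it. We prove that no finite set of *elementary* postulates does so over all finite vocabularies. An elementary postulate quantifies universally over programs, quantifies freely over the initial rules and over SE interpretations, and may consult the revision by any input definable in these terms.

We then admit all postulates whose violations can be verified in time $2^{O(n)}$, where $n$ is the number of atoms. Finitely many such postulates can characterise ensconcement revision if and only if NP = coNP. We also show that, for programs with $m\ge 2$ rules, the number of revision outcomes that postulates must compare at once is exactly $m$ in the worst case.

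The first two obstacles arise from combining revision with a strengthened ensconcement condition. We give elementary characterisations of revision under Williams's original conditions and of contraction under the strengthened one.

**Keywords:** Logic Program, Belief Revision, Ensconcement, Representation Theorem, Lower Bound

## 1. Introduction

Since the work of Alchourrón et al. [1985], a construction for belief change has usually been accompanied by a representation theorem. Such a theorem lists postulates that hold for exactly those operators which the construction can produce. It allows us to tell from an agent's changes of belief whether the construction describes that agent.

Binnewies et al. [2017] carried two constructions over to logic programs under SE semantics. They obtained representation theorems for the first, partial meet change. The second is based on an *ensconcement*, an ordering of the rules by importance. For ensconcement revision they verified several postulates and left an exact characterisation as future work (Section 9 of their article).

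Their ensconcements differ from those of Williams [1994] in one main respect. Williams forbids a belief to follow from the beliefs strictly above it. Binnewies et al. also take the other beliefs on the same level into account, so that a currently redundant rule is not lost along with the rule that makes it redundant. This requirement can force a choice.

> Two adjoining halls have alarms $a$ and $b$, each wired to set off the other. A smoke detector $c$ sets off both. We describe this by $\{\, b\leftarrow a.,\ a\leftarrow b.,\ a\leftarrow c.,\ b\leftarrow c.\,\}$. An ensconcement may rank either wiring rule above both detector rules. It may not rank both wiring rules there, since the lower detector rule would then be strictly implied by the other rules.

Revision need not disclose which choice was made. It may show that some rule in a given set is highly ranked without showing which one. We use these two facts to encode hypergraph colouring in the question of whether an operator has an ensconcement. Our results are the following.

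- No finite set of elementary postulates characterises ensconcement revision over all finite vocabularies (Theorem 6.2). This needs no assumption from complexity theory.
- A finite set of checkable postulates characterises it iff NP = coNP (Theorem 6.4). The lower bound holds already when the initial program is normal.
- For programs with $m\ge2$ rules, conditions on $m$ outcomes at a time always suffice, and conditions on $m-1$ outcomes sometimes do not (Theorem 6.1).
- Revision under Williams's conditions has an elementary characterisation, and so does ensconcement contraction (Theorems 5.1 and 5.2).

Sections 2 and 3 cover background and earlier work. Section 4 defines the forms of postulates, Section 5 gives the positive results, and Section 6 the lower bounds. Sections 7 and 8 discuss their scope. Proofs are in the appendix.

## 2. Preliminaries

### 2.1 Logic Programming

Let $\mathcal A$ be a vocabulary of $n$ atoms. A *rule* has the form
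$$H^+;\ not\,H^-\ \leftarrow\ B^+,\ not\,B^-$$
for four subsets of $\mathcal A$, so there are $16^n$ rules. A *constraint* has an empty head, written $\bot$. A *program* is a set of rules, and $P+Q=P\cup Q$. A program is *normal* if all its rules have $|H^+|\le1$ and $H^-=\emptyset$.

An *SE interpretation* is a pair $(X,Y)$ with $X\subseteq Y\subseteq\mathcal A$. A rule is *active* at $Y$ if $H^-\subseteq Y$ and $B^-\cap Y=\emptyset$. The pair $(X,Y)$ *satisfies* the rule if the rule is inactive at $Y$, or if both $X$ and $Y$ classically satisfy $\bigwedge B^+\to\bigvee H^+$. The pairs satisfying every rule of $P$ form its set $SE(P)$ of *SE models* [Turner 2003].

We call $Y$ a *model* of $P$, written $Y\models P$, if $(Y,Y)\in SE(P)$. A program is *satisfiable* if it has a model. We say that $P$ *implies* $Q$, written $P\models_s Q$, if $SE(P)\subseteq SE(Q)$. The implication is *strict* if the inclusion is proper, and $P\equiv_s Q$ means equality. A *tautology* is satisfied by all SE interpretations.

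A set $S$ of SE interpretations is *well-defined* if $(X,Y)\in S$ implies $(Y,Y)\in S$. Every $SE(P)$ is well-defined. Conversely [Cabalar and Ferraris 2007], a well-defined $S$ is the set of SE models of the program $\Pi(S)$ with the rules
$$
\begin{aligned}
not\,Y&\leftarrow not\,(\mathcal A\setminus Y) &&\text{for }(Y,Y)\notin S,\\
(Y\setminus X);\ not\,Y&\leftarrow X,\ not\,(\mathcal A\setminus Y)&&\text{for }(X,Y)\notin S,\ X\ne Y.
\end{aligned}
$$
For $M\subseteq2^{\mathcal A}$, let $[M]=\Pi(\{(X,Y)\mid X\subseteq Y\in M\})$. We abbreviate $[\{Y,Z\}]$ to $[Y,Z]$, and similarly for other lists.

### 2.2 Belief Change

An *operator for $P$* assigns a program to every input program $Q$ over $\mathcal A$. We use the following revision postulates, numbered as in Binnewies et al. [2017].

- $(*2)$ $Q\subseteq P*Q$.
- $(*3)$ $P*Q\subseteq P+Q$.
- $(*4)$ If $P+Q$ is satisfiable, then $P+Q\subseteq P*Q$.
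- $(*5)$ $P*Q$ is satisfiable iff $Q$ is.

A *ranking* of $P$ is a total preorder $\preceq$ on its rules. Its equivalence classes are its *levels*. Its *upper sets* are the upward closed subsets of $P$, including $\emptyset$ and $P$.

For satisfiable $Q$, let $cut(Q)$ be the largest upper set $U$ such that $U+Q$ is satisfiable. The *ranking revision* is
$$P*_\preceq Q=\{\,r\in P\mid cut(Q)+Q\models_s r\,\}+Q.$$
For unsatisfiable $Q$ it is $P+Q$. For non-tautological $Q$, let $cut^-(Q)$ be the largest upper set that does not imply $Q$. The *ranking contraction* is
$$P-_\preceq Q=\{\,r\in P\mid SE(cut^-(Q))\setminus SE(Q)\subseteq SE(r)\,\}.$$
For tautological $Q$ it is $P$.

**Definition 2.1** [Binnewies et al. 2017]. An *ensconcement* is a ranking such that:

- $(\preceq1)$ no $r\in P$ is strictly implied by $\{r'\in P\setminus\{r\}\mid r\preceq r'\}$;
- $(\preceq2)$ rules with the same SE models lie on the same level.

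Its operators are called *ensconcement revision* and *ensconcement contraction*.

Condition $(\preceq2)$ is printed as a biconditional in that article. We follow its explanation and examples, where inequivalent rules may share a level. Section 7 treats the other reading.

A *Williams ranking* is a ranking in which no non-tautological rule is implied by the rules strictly above it, and the tautologies of $P$, if there are any, form the top level.

For a ranking and an interpretation $Y$, let $cut(Y)$ be the largest upper set of which $Y$ is a model. Put $Y\le Z$ iff $cut(Z)\subseteq cut(Y)$. Call $(X,Y)$ *accepted* if it satisfies $cut(Y)$. The preorder $\le$ and the set of accepted pairs form the *profile* of the ranking.

**Lemma 2.1.** *The SE models of $P*_\preceq Q$ are the accepted pairs $(X,Y)\in SE(Q)$ for which $Y$ is $\le$-minimal among the models of $Q$. Two rankings of $P$ give the same revision operator iff they have the same profile.*

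## 3. Related Work

For propositional bases, Fermé et al. [2008] proposed postulates for ensconcement contraction. Their sufficiency proof contains an error, as Binnewies et al. [2017] report. A characterisation was later given by Fermé et al. [2017], and this is the positive result closest to our question. Some postulates in this line of work collect sentences according to the outcomes of many contractions. An example is uniform behaviour in Garapa et al. [2016]. Our elementary postulates are designed to permit this device.

Schwind and Inoue [2016] represent syntax-independent revision of logic programs by a preorder on interpretations together with a choice of SE interpretations. A profile is a structure of their kind. Our question is which profiles arise from an ensconcement of the given rules.

Ben-Naim [2006], extending work of Schlechta, showed that distance operators cannot be characterised by universal conditions on a bounded number of outcomes. Our width is the quantitative form of this notion. Turán and Yaggie [2014] translated postulates into universal monadic second-order logic. They obtained a non-characterisable class of partial-order revisions, built for the purpose, and asked for more natural examples. Theorem 6.2 follows their method, including the edge exchange of Fagin et al. [1995]. It concerns a class that was proposed independently, and it allows inputs defined with parameters, where they allow Boolean combinations of finitely many inputs.

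In the theory of choice, Gradwohl and Shmaya [2013] proposed that violations of a theory should have short proofs, and Demuynck [2010] proved NP-completeness of several rationalisability problems. Checkable postulates apply the same idea to revision.

## 4. Forms of Postulates

An impossibility result needs a definition of a postulate, since the statement that an ensconcement exists is itself a characterisation. We consider three restrictions. The first limits only how many outcomes are inspected.

**Definition 4.1 (Width).** Let $\mathcal K$ be a class of operators for $P$. Its *width* is the least $k$ with the following property: an operator belongs to $\mathcal K$ whenever, on each set of at most $k$ inputs, it agrees with some member of $\mathcal K$.

Thus $\mathcal K$ has width at most $k$ iff it is defined by conditions that each inspect at most $k$ outcomes. The conditions may depend on $P$ in any way.

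The second restriction limits the language. Call a revision operator *basic* if it satisfies $(*2)$ and $(*3)$ and $P\cap(P*Q)$ depends only on $SE(Q)$. Call a contraction operator *basic* if $P-Q$ is a subset of $P$ that depends only on $SE(Q)$. All ranking operators are basic.

**Definition 4.2 (Elementary Postulate).** An *elementary postulate* has the form $\forall Q_1\dots\forall Q_k\,\varphi$. The $Q_i$ range over programs, and $\varphi$ is a first-order sentence with variables $r$ for rules of $P$ and $I,J$ for SE interpretations. Formulas are built from:

1. equalities, $I\in SE(r)$, $I\in SE(Q_i)$, and $r\in Q_i$;
2. $Tot(I,J)$, meaning that $I=(X,Y)$ and $J=(Y,Y)$ for some $X,Y$;
3. $r\in P*\langle\theta\rangle$, where $\theta(I)$ is a formula already built, possibly with parameters.

The last formula means that $\{I\mid\theta(I)\}=SE(Q)$ for some program $Q$, and $r\in P*Q$. Postulates for contraction are defined likewise.

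An *elementary characterisation* of a class is a finite set of such postulates that, for all $\mathcal A$ and $P$, selects exactly that class from the basic operators.

For basic operators, all the revision postulates $(*1)$–$(*8)$ and $(*1b)$–$(*5b)$ of Binnewies et al. are elementary. Their quantifiers over subprograms can be replaced by quantifiers over interpretations. For instance, relevance $(*3b)$ holds iff each discarded rule $r$ has a model $Y$ of $P*Q$ such that $Q+\{r'\in P\mid Y\models r'\}+\{r\}$ is unsatisfiable. Because of the parameters in item 3, a single elementary postulate can inspect unboundedly many outcomes.

The third restriction limits only the cost of verifying a violation.

**Definition 4.3 (Checkable Postulate).** A postulate is *checkable* if some nondeterministic algorithm running in time $2^{O(n)}$ has an accepting run exactly when the postulate is violated. The algorithm receives $\mathcal A$ and $P$ and may query the operator.

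This time suffices to guess programs and to enumerate all rules and SE interpretations. Hence being basic is checkable, and so is every elementary postulate. The notion also covers infinite schemes that forbid cycles of interpretations, as used by Delgrande et al. [2018], since a shortest offending cycle can be guessed.

## 5. Two Representation Theorems

We first show that elementary postulates suffice for the two closest relatives of ensconcement revision.

### 5.1 Revision by Williams Rankings

For an operator $*$ and an interpretation $Y$, let
$$core(Y)=P\cap\bigcap_{Z\subseteq\mathcal A}P*[Y,Z].$$
These are the rules that survive whenever $Y$ is offered together with one alternative. Consider two further postulates.

- $(*rc)$ If $r\in P$ and $P*Q\models_s r$, then $r\in P*Q$.
- $(*c)$ If $Y\models P*Q$, then $P*Q\equiv_s core(Y)+Q$.

The first is relative closure [Hansson 1999]. The second says that an outcome is generated by the input and the core of any of its models. Both are elementary.

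**Theorem 5.1.** *For an operator $*$ for $P$, the following are equivalent:*

1. *it satisfies $(*2)$–$(*5)$, $(*rc)$, and $(*c)$;*
2. *it is the revision operator of a Williams ranking;*
3. *it is the revision operator of a ranking.*

### 5.2 Ensconcement Contraction

Contraction can compare two rules directly, as in Gärdenfors and Makinson [1988]. For $r,r'\in P$, put $r\sqsubseteq r'$ iff $r'$ is a tautology or $r\notin P-\{r,r'\}$.

**Theorem 5.2.** *An operator $-$ for $P$ is an ensconcement contraction iff the following conditions hold.*

1. *The relation $\sqsubseteq$ is a Williams ranking.*
2. *$P-Q=P-_\sqsubseteq Q$ for all $Q$.*
3. *For each level $L$ of $\sqsubseteq$, let $U$ be the set of rules at or above $L$, and let $E=\{r\in L\mid r\equiv_s U\}$. Then at least one of these holds:*
   - *(a) no $r\in L$ is strictly implied by $U\setminus\{r\}$;*
   - *(b) $U\setminus E\equiv_s U$, and no $r\in L\setminus E$ is strictly implied by $(U\setminus E)\setminus\{r\}$.*

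*These conditions form an elementary characterisation.*

The conditions simply recover an ordering and test it. That they count as elementary shows how much Definition 4.2 permits.

## 6. Lower Bounds for Ensconcement Revision

### 6.1 The Number of Outcomes

**Theorem 6.1.** *Let $m\ge2$.*

1. *If $P$ has $m$ rules, every class of ranking revision operators for $P$ has width at most $m$.*
2. *For some program of $m$ constraints over $m$ atoms, both the ensconcement revisions and the ranking revisions have width exactly $m$.*

The lower bound uses only classical models. It therefore applies to propositional ensconcement contraction as well, where contracting by $\phi$ retains the same sentences as revising by $\neg\phi$. In particular, no conditions on boundedly many outcomes can complete the list of Fermé et al. [2008].

### 6.2 Encoding Colourings

A *hypergraph* $H$ will have a nonempty vertex set $V$, edges of size two or three, and no isolated vertex. It is *2-colourable* if $V$ can be split into two parts that both meet every edge.

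**Definition 6.1 (Guard System).** A *guard system* for $H$ consists of a set $G$ of atoms and subsets $G_v^+,G_v^-\subseteq G$ for each $v\in V$. The vertex $v$ is *active* at $Y$ if $G_v^+\subseteq Y$ and $G_v^-\cap Y=\emptyset$. For each edge or singleton $S\subseteq V$, the system provides a set $W_S\subseteq G$ at which exactly the vertices of $S$ are active.

Given a guard system, take six new atoms $a,b,c,s_1,s_2,s_3$. The program $P_H$ has three groups of rules. The first is fixed:
$$
\begin{aligned}
d_1&:\ \bot\leftarrow not\,a. & d_3&:\ b\leftarrow a,\ not\,s_3.\\
d_2&:\ \bot\leftarrow not\,b. & d_4&:\ a\leftarrow b,\ not\,s_3.
\end{aligned}
$$
The second has a copy of the introductory example for each vertex $v$:
$$
\begin{aligned}
p_v&:\ b\leftarrow a,\ not\,s_1. & f_v&:\ a\leftarrow c,\ not\,s_1,\ not\,s_2.\\
q_v&:\ a\leftarrow b,\ not\,s_2. & g_v&:\ b\leftarrow c,\ not\,s_1,\ not\,s_2.
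\end{aligned}
$$
To each of these four *vertex rules* we add $not\,G_v^+$ in the head and $not\,G_v^-$ in the body. They can then be active only where $v$ is active.

Finally, for each edge $e$ put
$$
\begin{aligned}
Y_{e,1}&=W_e\cup\{a,b,c,s_2,s_3\},\\
Y_{e,2}&=W_e\cup\{a,b,c,s_1,s_3\},\\
Y_{e,3}&=W_e\cup\{a,b,c\}.
\end{aligned}
$$
The third group consists of the *triggers*
$$t_{e,j}:\ \bot\leftarrow Y_{e,j},\ not\,(\mathcal A\setminus Y_{e,j}).$$

The *reference ranking* has seven levels. From the top, they are
$$\{d_1\},\quad\{d_2\},\quad\{d_3\},\quad\{d_4\},\quad\{\text{all }p_v,q_v\},\quad\{\text{all triggers}\},\quad\{\text{all }f_v,g_v\}.$$
Let $*_H$ be its revision operator.

At $Y_{e,1}$ the operator shows that some $p_v$ with $v\in e$ lies above the triggers. At $Y_{e,2}$ it shows the same for some $q_v$. At $Y_{e,3}$ it shows that no $f_v$ or $g_v$ with $v\in e$ does. An ensconcement must then give up $p_v$ or $q_v$ at each vertex.

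**Lemma 6.1.** *For any guard system, $*_H$ is an ensconcement revision operator iff $H$ is 2-colourable.*

**Example 6.1.** If $H$ is a triangle, then $*_H$ satisfies all postulates of Theorem 5.1 but has no ensconcement. If $H$ is a square, it has one. ∎

### 6.3 Elementary Postulates

Let $N[v]$ be the union of the edges containing $v$. The *sparse guards* are
$$G=V,\qquad G_v^+=\{v\},\qquad G_v^-=V\setminus N[v],\qquad W_S=S.$$
With these guards, an SE interpretation can violate the rules of two vertices only if they share an edge. This locality allows us to change the colourability of $H$ while keeping a violation of any given elementary postulate.

**Theorem 6.2.** *Ensconcement revision has no elementary characterisation.*

### 6.4 Checkable Postulates

For the complexity bound we need few atoms. They are supplied by the superimposed codes of Kautz and Singleton [1964].

**Lemma 6.2.** *A guard system with $|G|=64\lceil\log_2|V|\rceil$ and all $G_v^+$ empty can be computed from $H$ in polynomial time.*

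In the *recognition problem* we are given $\mathcal A$, a program, and a ranking, padded to length at least $16^n$. We ask whether the revision operator of the ranking is an ensconcement revision. Because of the padding, implication between programs is decidable in polynomial time and contributes nothing to the hardness.

**Theorem 6.3.** *The recognition problem is NP-complete, even for normal programs and rankings with seven levels.*

**Theorem 6.4.** *A finite set of checkable postulates characterises ensconcement revision over all finite vocabularies iff $\mathrm{NP}=\mathrm{coNP}$. The same equivalence holds when the initial program is required to be normal.*

## 7. Discussion

Table I compares the three classes of operators.

*Table I. Existence of characterisations*

| Operators | Elementary | Checkable |
|---|---|---|
| Revision by Williams rankings | yes | yes |
| Ensconcement contraction | yes | yes |
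| Ensconcement revision | no | iff NP = coNP |

The first and third rows show the price of the strengthened condition $(\preceq1)$. The second and third rows show that a characterisation cannot be transferred through the Levi and Harper identities. Binnewies et al. state these identities with a program whose SE models are the complement of $SE(Q)$. That complement is well-defined only if membership of $(X,Y)$ in $SE(Q)$ depends on $Y$ alone. Contraction can therefore test individual rules in ways that revision cannot reproduce.

If $(\preceq2)$ is read as a biconditional, only equivalent rules may share a level. Theorems 6.1 and 6.4 remain true under this reading. The lower bound of Theorem 6.1 uses only linear ensconcements. For Theorem 6.4, order the triggers linearly with the $t_{e,3}$ lowest, both in the reference ranking and in the ensconcement built for Lemma 6.1. That ensconcement becomes linear, and the proof of the lemma applies as written. We claim Theorems 5.2 and 6.2 only for Definition 2.1.

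Theorem 6.2 uses default negation in rule heads, as the framework permits. Theorems 6.2 and 6.4 do not cover unrestricted existential quantification over programs or orderings.

## 8. Conclusion

The request for postulates characterising ensconcement revision has a negative answer in a language that contains the AGM and belief base revision postulates of Binnewies et al. The same language suffices for the matching contraction and for revision under Williams's conditions. For arbitrary checkable postulates, a positive answer is equivalent to NP = coNP. We leave open whether the unconditional result holds when the initial program is required to be normal.

## Appendix: Proofs

**Lemma 2.1** (profiles).

*Proof.* The first claim is trivial for unsatisfiable $Q$. Otherwise, $P*_\preceq Q$ contains $cut(Q)+Q$ and is implied by it, so the two are equivalent. The set $cut(Q)$ is the largest $cut(Y)$ with $Y\models Q$. A model $Y$ of $Q$ satisfies it iff $cut(Y)=cut(Q)$, that is, iff $Y$ is minimal. This proves the first claim.

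The outcome consists of $Q$ and all rules of $P$ that the outcome implies, so the profile determines the operator. Conversely, $Y\le Z$ iff $Y\models P*_\preceq[Y,Z]$, and $(X,Y)$ is accepted iff it satisfies $P*_\preceq[Y]$. □

**Theorem 5.1** (revision by Williams rankings).

*Proof.* Clearly (2) implies (3).

*(3) implies (1).* Postulates $(*2)$–$(*5)$ and $(*rc)$ follow from the definition and from $P*Q\equiv_s cut(Q)+Q$ for satisfiable $Q$. For $(*c)$, let $Y\models P*Q$. For every $Z$ we have
$$cut(Q)=cut(Y)\subseteq cut([Y,Z]).$$
Hence $cut(Q)\subseteq core(Y)$, and $core(Y)+Q\models_s P*Q$. Conversely, any $(X,Z)\in SE(P*Q)$ is accepted and has $Z\le Y$. It satisfies $P*[Y,Z]$ by Lemma 2.1, and therefore satisfies $core(Y)+Q$.

*(1) implies (2).* Following Katsuno and Mendelzon [1991], define $Z\le Y$ iff $Z\models P*[Y,Z]$. By $(*2)$ and $(*5)$, this relation is reflexive and total.

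*Step 1: $Z\models core(Y)$ iff $Z\le Y$.* If $Z\le Y$, use $core(Y)\subseteq P*[Y,Z]$. Otherwise $Y$ is the only model of $P*[Y,Z]$. By $(*c)$ this program is equivalent to $core(Y)+[Y,Z]$, so $Z\not\models core(Y)$.

*Step 2: $\le$ is transitive.* Let $Y\models P*Q$ and $Z\models Q$. By $(*c)$ and Step 1, $Z\models P*Q$ iff $Z\le Y$. Moreover $Y\le Z$. This follows by exchanging the roles of $Y$ and $Z$ if $Z\models P*Q$, and by totality otherwise.

Now let $W\le Z\le Y$. One of these three is a model of $P*[W,Z,Y]$. By the first observation, $W$ is then a model too. By the second, $W\le Y$.

*Step 3: if $Z\le Y$, then $core(Y)\subseteq core(Z)$.* Fix $W$, and let $(X,D)$ satisfy $P*[Z,W]$. Step 2 gives $D\le Z$ and hence $D\le Y$. By $(*c)$, the pair satisfies $core(D)$. Since $D\models P*[D,Y]$, we also have
$$P*[D,Y]\equiv_s core(D)+[D,Y].$$
Thus $(X,D)$ satisfies $P*[D,Y]$, and hence $core(Y)$. We have shown that $P*[Z,W]\models_s core(Y)$. By $(*rc)$, $core(Y)\subseteq P*[Z,W]$, and $W$ was arbitrary.

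*Step 4: the ranking.* Let $T$ be the set of tautologies in $P$. By Step 3 and $(*rc)$, the cores together with $T$ and $P$ form a chain with least member $T$. Each member contains all rules of $P$ that it implies. Put $r\preceq r'$ iff every member containing $r$ contains $r'$. The upper sets are the members of the chain and $\emptyset$, so this is a Williams ranking.

We claim that $cut(Y)=core(Y)$. By Step 1, $Y\models core(Y)$. If $Y\models core(Z)$, then $Y\le Z$, and so $core(Z)\subseteq core(Y)$. If $Y\models P$, then $core(Y)=P$ by $(*4)$. This proves the claim.

For satisfiable $Q$, choose $Y\models P*Q$. Steps 2 and 3 give $cut(Q)=core(Y)$, and $(*c)$ gives $P*Q\equiv_s cut(Q)+Q$. Now $(*2)$, $(*3)$, and $(*rc)$ yield $P*Q=P*_\preceq Q$. For unsatisfiable $Q$, the same three postulates yield $P*Q=P+Q$. □

**Theorem 5.2** (ensconcement contraction).

*Proof.* We begin with two facts. First, a ranking contraction depends only on the family of sets $SE(U)$ with $U$ an upper set.

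Second, the relation $\sqsubseteq$ obtained from the contraction of a Williams ranking is that ranking. This is clear for pairs $r,r'$ in which $r'$ is a tautology. Otherwise $cut^-(\{r,r'\})$ consists of the rules strictly above the lower of $r$ and $r'$. If $r'\prec r$, it contains $r$, so $r$ is retained. If $r\preceq r'$, it has an SE model violating $r$, so $r$ is discarded.

*Necessity.* Let $\preceq$ be an ensconcement. Suppose that $r$ is implied by the set $S$ of rules strictly above it, and let $U$ be the set of rules at or above it. By $(\preceq1)$, $r\equiv_s U\setminus\{r\}$, so $S\equiv_s r\equiv_s U$. Then $S$ implies every rule on the level of $r$, and the same argument makes each of them equivalent to $U$. Call such a level *idle*.

A tautology has an idle level and only tautologies above it. By $(\preceq2)$, the tautologies, if any, form the top level. Every other idle level $E$ has a level $L'$ immediately above it. The level $L'$ is not idle, since otherwise its rules would be equivalent to those of $E$.

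Merge each such $E$ with its $L'$. By the first fact, the contraction is unchanged. The rules above $L'$ imply no member of $L'$. They imply no member of $E$ either, since each member of $E$ implies $L'$. The result is thus a Williams ranking, and the second fact gives conditions 1 and 2.

Unmerged levels satisfy (a). In a merged level, $(\preceq2)$ shows that the idle part is exactly the set $E$ of condition 3, so (b) holds.

*Sufficiency.* At every level where (a) fails, move $E$ to a new level immediately below $L\setminus E$. By (b) and the first fact, the contraction is unchanged. A rule $r\in E$ is not strictly implied by $U\setminus\{r\}$, because $r\equiv_s U$. The remaining instances of $(\preceq1)$ are given by (a) and (b). Equivalent rules share a level in any Williams ranking, and the move does not separate them. So $(\preceq2)$ holds.

Finally, $\sqsubseteq$ is definable in the language of Definition 4.2. So are its levels and cuts, and implication between definable sets of rules. Only condition 2 needs a quantifier over programs, and it is universal. □

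**Theorem 6.1** (width).

*Proof.* (1) Let $*$ agree with some member of $\mathcal K$ on each set of at most $m$ inputs. Let $M_0$ be the set of models of $P$. For $1\le i<m$, put
$$Q_i=[2^{\mathcal A}\setminus M_{i-1}],\qquad M_i=M_{i-1}\cup\{Y\mid Y\models P*Q_i\}.$$

Consider any ranking whose revision agrees with $*$ on these $m-1$ inputs. On $M_0$ we have $cut(Y)=P$. By Lemma 2.1, the outcomes determine the successive $\le$-classes outside $M_0$ and the accepted pairs over them. If some $Y$ remains outside $M_{m-1}$, then $cut(Y)$ lies strictly below a chain of $m-1$ distinct proper subsets of $P$. Hence $cut(Y)=\emptyset$. The outcomes therefore determine the whole profile.

So exactly one member of $\mathcal K$ agrees with $*$ on $Q_1,\dots,Q_{m-1}$. Adding an arbitrary $m$-th input shows that this member equals $*$.

(2) Let $\mathcal A=\{a_1,\dots,a_m\}$ and $Y_i=\mathcal A\setminus\{a_i\}$. Let $P$ consist of the constraints $r_i:\bot\leftarrow Y_i$. Then $Y_i$ violates only $r_i$, the interpretation $\mathcal A$ violates every rule, and all other interpretations are models of $P$. In particular, every linear order of $P$ is an ensconcement.

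Put $P\circ Q=P+Q$ if $Q$ is unsatisfiable or $P+Q$ is satisfiable. All ranking revisions agree with $\circ$ on these inputs. For any other $Q$, call its first model in the list $Y_1,\dots,Y_m,\mathcal A$ its *leader*. Let $P\circ Q$ consist of $Q$ and the rules of $P$ satisfied by the leader.

No ranking gives $\circ$. If $r_i$ lies on the top level, revision by $[Y_i,\mathcal A]$ has an empty cut and retains no rule of $P$. The operator $\circ$ retains $m-1$ rules.

Given at most $m-1$ inputs, choose $i$ such that $Y_i$ is the leader of none. Order $P$ linearly with $r_i$ on top and the other rules below it by decreasing index.

Suppose one of the inputs has leader $Y_j$, so $j\ne i$. Its other models are $\mathcal A$ or of the form $Y_h$ with $h>j$, and each violates a rule above $r_j$. Thus $Y_j$ is the only model of the revision, which retains exactly $P\setminus\{r_j\}$. If the leader is $\mathcal A$, no rule is retained. This ensconcement revision agrees with $\circ$ on all the given inputs, so both classes have width greater than $m-1$. □

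**Lemma 6.1** (encoding colourings).

*Proof.* An interpretation containing $a$ and $b$ is a model of every rule other than the triggers. The $Y_{e,j}$ are distinct, so each violates only its own trigger.

For $v\in V$ put $Y_v=W_{\{v\}}\cup\{a,b,c,s_3\}$. This differs from every $Y_{e,j}$. The only rules that a pair $(X,Y_v)$ can violate are $p_v,q_v,f_v,g_v$, all four of which are active at $Y_v$.

*Only if.* Let $\preceq$ be an ensconcement that gives $*_H$, and take all cuts with respect to $\preceq$. By Lemma 2.1 it has the reference profile. Let $C$ be the smallest of the sets $cut(Y_{e,3})$. By the reference preorder, $C$ includes every $cut(Y_{e,1})$ and every $cut(Y_{e,2})$.

The pair $(\{a\},Y_{e,1})$ is not accepted in the reference profile. The only rules it violates are $t_{e,1}$ and the $p_v$ with $v\in e$. Since $t_{e,1}\notin cut(Y_{e,1})$, some $p_v$ with $v\in e$ belongs to $C$. In the same way, $(\{b\},Y_{e,2})$ shows that some $q_v$ with $v\in e$ belongs to $C$.

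The pair $(\{c\},Y_{e,3})$ is accepted and violates $f_v$ and $g_v$ for all $v\in e$. As no vertex is isolated, $C$ contains no $f_v$ or $g_v$.

Suppose that $p_v,q_v\in C$. Both then lie strictly above $f_v$ and $g_v$. Assume $g_v\preceq f_v$. Wherever $g_v$ is active, so are $p_v$ and $f_v$, and therefore $\{p_v,f_v\}\models_s g_v$. The pair $(\{a\},Y_v)$ satisfies $g_v$ but violates $p_v$. So the other rules at or above $g_v$ strictly imply it, contrary to $(\preceq1)$. The case $f_v\preceq g_v$ is symmetric, using $\{q_v,g_v\}\models_s f_v$ and $(\{b\},Y_v)$.

Hence $\{v\mid p_v\in C\}$ and its complement both meet every edge.

*If.* Let $V_1,V_2$ be a 2-colouring. Rank the rules from the top as follows, giving each rule other than a trigger its own level:

1. $d_1,d_2,d_3,d_4$;
2. the $p_v$ with $v\in V_1$ and the $q_v$ with $v\in V_2$;
3. the triggers, as in the reference ranking;
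4. for each vertex in turn, $g_v,f_v,q_v$ if $v\in V_1$, and $f_v,g_v,p_v$ if $v\in V_2$.

For each rule we give a pair that violates it and satisfies all other rules at or above it.

- For $d_1,d_2,d_3,d_4$, take $(\emptyset,\emptyset)$, $(\{a\},\{a\})$, $(\{a\},\{a,b\})$, and $(\{b\},\{a,b\})$, respectively.
- For $t_{e,j}$, take $(Y_{e,j},Y_{e,j})$.
- For $v\in V_1$ and the rules $p_v,g_v,f_v,q_v$, take $(X,Y_v)$ with $X=\{a\},\{c\},\{b,c\},\{b\}$, respectively.
- For $v\in V_2$ and the rules $q_v,f_v,g_v,p_v$, take $(X,Y_v)$ with $X=\{b\},\{c\},\{a,c\},\{a\}$, respectively.

These pairs prove $(\preceq1)$. They also show that no two rules are equivalent, which gives $(\preceq2)$.

It remains to compare profiles. In both rankings, $cut(Y)$ is $\emptyset$ if $a\notin Y$, is $\{d_1\}$ if $a\in Y$ and $b\notin Y$, and is $P_H$ if $Y\models P_H$. The remaining interpretations are the $Y_{e,j}$, whose cuts end just above their triggers. The two preorders therefore coincide.

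In both rankings, $(X,Y_{e,1})$ is accepted iff $X$ satisfies $a\to b$, because $e$ meets $V_1$. Likewise $(X,Y_{e,2})$ is accepted iff $X$ satisfies $b\to a$, because $e$ meets $V_2$. Finally, $(X,Y_{e,3})$ is accepted iff $X$ satisfies both implications, because of $d_3$ and $d_4$. The profiles agree, and Lemma 2.1 applies. □

**Theorem 6.2** (no elementary characterisation).

*Proof.* We use Hanf locality [Fagin et al. 1995; Libkin 2004, Chapter 4]. In a finite relational structure, two elements are adjacent if they occur together in a tuple of some relation. For every first-order sentence $\psi$ there is a radius $\rho$ with the following property. Two finite structures agree on $\psi$ whenever some bijection between them preserves the isomorphism type of each element's pointed $\rho$-neighbourhood.

Suppose that an elementary characterisation exists, and combine its postulates into one, $\forall Q_1\dots\forall Q_k\,\varphi$. We use sparse guards throughout.

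*Step 1: translation.* Let $\mathfrak M(H)$ be the structure whose elements are the rules of $P_H$ and all SE interpretations. It has:

- a unary predicate for each of the seven reference levels;
- for each $d_i$, a unary predicate for the SE interpretations that violate it;
- the relation "$I$ violates $r$", restricted to vertex rules and triggers;
- the relation $Tot$.

Satisfaction and the reference ranking are first-order definable in $\mathfrak M(H)$, uniformly in $H$. So are well-definedness of a definable set of SE interpretations, its cut, and the rules retained in a revision by it. We can thus eliminate the formulas $r\in P*\langle\theta\rangle$ for the operator $*_H$, working from the inside out.

The sentence $\varphi$ sees $Q_i$ only through $S_i=SE(Q_i)$ and $R_i=Q_i\cap P_H$. Such a pair has $S_i$ well-defined and $S_i\subseteq SE(R_i)$. Conversely, any pair with these properties comes from the program $R_i+\Pi(S_i)$, because $\Pi(S_i)$ shares no rule with $P_H$. Indeed, every rule of $\Pi(S_i)$ has $H^-\cup B^-=\mathcal A$, whereas no rule of $P_H$ negates $c$.

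We obtain a first-order sentence $\psi$ with $2k$ additional unary predicates, asserting these properties and $\neg\varphi$. Call an interpretation of the additional predicates a *labelling*. Since $*_H$ is basic, Lemma 6.1 gives
$$H\text{ is not 2-colourable}\iff\text{some labelling of }\mathfrak M(H)\text{ satisfies }\psi.\tag{1}$$
Let $\rho$ be the radius for $\psi$, and put $\ell=4\rho+10$.

*Step 2: the hypergraphs.* For a permutation $\pi$ of $\{1,\dots,N\}$ with $N\ge2$, define $H_\pi$ as follows. Take vertices $x_1,\dots,x_N$, $u_2,\dots,u_N$, and $w_1,\dots,w_{N-1}$. Take the edges $\{u_i,x_i,w_i\}$, omitting the nonexistent $u_1$ and $w_N$, and the edges $\{w_i,u_{i+1}\}$. For each $i$ add a *wire*, which is a path of two-element edges
$$x_i=z_{i,0},\ z_{i,1},\ \dots,\ z_{i,2\ell}=x_{\pi(i)}$$
with new inner vertices. We call $s$ the *position* of $z_{i,s}$.

A wire can be properly coloured iff its ends have the same colour. If $\pi$ is a single cycle, all $x_i$ must therefore have one colour, say 1. This forces $w_1=0$, $u_2=1$, $w_2=0$, and eventually $u_N=1$. The edge $\{u_N,x_N\}$ is then monochromatic, so $H_\pi$ is not 2-colourable.

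If $\pi$ has two cycles, colour $x_i$ with 1 for $i$ in the cycle of 1, and with 0 otherwise. Choose $h$ with $x_h=0$. Give $w_i$ colour 0 for $i<h$ and the colour of $x_N$ for $i\ge h$. Give $u_{i+1}$ the colour opposite to $w_i$. The $h$-th edge $\{u_h,x_h,w_h\}$ has $u_h\ne x_h$. The first has $w_1\ne x_1$, the last has $u_N\ne x_N$, and all others have $u_i\ne w_i$. So $H_\pi$ is 2-colourable.

*Step 3: supports.* Call the following elements *live*:

- the vertex rules of $v$, with *support* $\{v\}$;
- the triggers $t_{e,j}$, with support $e$;
- the pairs $(X,Y)$ such that some vertex is active at $Y$, with support $Y\cap V$.

Each support lies in $N[v]$ for one of its members $v$, so it has diameter at most two in the hypergraph. Live elements are adjacent only to live elements, and adjacent ones have intersecting supports. Consequently, all supports in the $\rho$-neighbourhood of a live element lie within distance $2\rho$ of its own support.

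A live element *belongs to* wire $i$ if its support consists of inner vertices of that wire. Its *shape* is its description with each $z_{i,s}$ replaced by $s$. Here vertex rules and triggers are described by their names, such as $p_v$ and $t_{e,j}$. Every wire has exactly one element of each shape, and the number of shapes depends only on $\ell$. Relations among the elements of a wire depend only on their shapes.

*Step 4: exchanging two wires.* Take a single cycle $\pi$. By (1), some labelling of $\mathfrak M(H_\pi)$ satisfies $\psi$. If $N$ is large enough, two distinct wires $i,j$ carry equal labels on all equal shapes. Replace the edges
$$\{z_{i,\ell},z_{i,\ell+1}\},\ \{z_{j,\ell},z_{j,\ell+1}\}\qquad\text{by}\qquad\{z_{i,\ell},z_{j,\ell+1}\},\ \{z_{j,\ell},z_{i,\ell+1}\}.$$
The resulting hypergraph $H'$ is isomorphic to $H_{\pi'}$, where $\pi'$ arises from $\pi$ by exchanging the values at $i$ and $j$. This permutation has two cycles, so $H'$ is 2-colourable.

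Label the elements of the two new wires by shape, as on the two old wires. Every other live element has a namesake in $\mathfrak M(H_\pi)$ and takes its label.

Map each element of an old wire $i$ or $j$ to the element of $\mathfrak M(H')$ that has the same shape and the same support vertex of least position. Map all other live elements to their namesakes. This is a label-preserving bijection of the live parts. It sends an element to its namesake unless its support contains an exchanged edge. We check neighbourhoods in two cases.

- Suppose the support contains a vertex of wire $i$ or $j$ whose position is within $2\rho+3$ of $\ell$. All supports in the $\rho$-neighbourhood then have positions within $4\rho+5<\ell$ of $\ell$. In each structure the neighbourhood belongs to a single wire, and matching shapes gives an isomorphism.
- Otherwise no support in the neighbourhood, in either structure, contains an endpoint of an exchanged edge. These four endpoints are the only vertices for which $N[v]$ changes. Matching namesakes gives an isomorphism.

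The remaining elements are the four isolated rules $d_i$ and the components $\{(X,Y)\mid X\subseteq Y\}$ for those $Y$ at which no vertex is active. The unlabelled isomorphism type of such a component depends only on $Y\setminus V$ and $|Y\cap V|$. The two vocabularies coincide, and our bijection preserves these two values on the live pairs $(Y,Y)$. Each combination of values therefore occurs equally often among the remaining components of the two structures. So the remaining parts are isomorphic, and we transfer their labels along an isomorphism.

By Hanf locality, this labelling of $\mathfrak M(H')$ satisfies $\psi$. Since $H'$ is 2-colourable, this contradicts (1). □

**Lemma 6.2** (small guard systems).

*Proof.* Let $L=\lceil\log_2|V|\rceil$. Among the words of length $L$ over 64 letters, at most $2^L\cdot64^{2L/3}=32^L$ agree with a given word in at least $L/3$ positions. Greedy selection therefore yields at least $64^L/32^L\ge|V|$ words, any two of which agree in fewer than $L/3$ positions. This takes polynomial time. Assign distinct selected words $\omega_v$ to the vertices, and put
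$$G=\{1,\dots,L\}\times\{1,\dots,64\},\qquad G_v^-=\{(i,\omega_v(i))\mid 1\le i\le L\}.$$
Let $G_v^+=\emptyset$ and $W_S=G\setminus\bigcup_{u\in S}G_u^-$. Every member of $S$ is active at $W_S$. If $v\notin S$ and $|S|\le3$, the union covers fewer than $L$ elements of $G_v^-$, so $v$ is inactive. □

**Theorem 6.3** (recognition).

*Proof.* For membership in NP, guess a second ranking. By enumerating SE interpretations, verify $(\preceq1)$, $(\preceq2)$, and equality of the two profiles. This takes time polynomial in the padded input and is correct by Lemma 2.1.

Deciding 2-colourability of hypergraphs with edges of size at most three is NP-complete [Lovász 1973; Garey and Johnson 1979, problem SP4]. Instances with no edges or with a singleton edge are trivial, and isolated vertices can be deleted. With the guards of Lemma 6.2, the program $P_H$ is normal and has $O(\log|V|)$ atoms. The padded instance consisting of $P_H$ and its reference ranking is thus computable in polynomial time. Lemma 6.1 completes the reduction. □

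**Theorem 6.4** (checkable postulates).

*Proof.* Suppose that finitely many checkable postulates characterise ensconcement revision, at least for normal initial programs. Given $H$, build $P_H$ with the guards of Lemma 6.2. Choose one of the postulates nondeterministically and run its algorithm, answering queries according to $*_H$. Each answer is computable in time $2^{O(n)}$, so the whole run takes time polynomial in the size of $H$.

By Lemma 6.1, an accepting run exists iff $H$ is not 2-colourable. A coNP-complete problem thus lies in NP, and NP = coNP.

Conversely, suppose that NP = coNP. The complement of the recognition problem then has a nondeterministic polynomial-time algorithm. Take the postulates of Theorem 5.1, which are checkable, and add one more. Its algorithm computes all cores with at most $4^n$ queries. If they form a chain together with $T$ and $P$, it builds the ranking from Step 4 of the proof of Theorem 5.1 and runs the algorithm for the complement on the padded instance. Otherwise it rejects. It runs in time $2^{O(n)}$.

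An operator satisfying the postulates of Theorem 5.1 is the revision operator of this ranking. It therefore satisfies the added postulate iff it is an ensconcement revision. Since every ensconcement revision satisfies the postulates of Theorem 5.1, we have a characterisation. □
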